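\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\title{\bf Pro-Rata Clearing as an Equilibrium of\\ Blockchain Bidding with Fee Refunds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the blockchain clearing mechanism of Amini, Bichuch and Feinstein, creditors bid fees for seniority and no authority imposes pro-rata repayment. We ask whether the bidding can produce pro-rata repayment by itself. We let the miner keep a share $\theta$ of each fee and leave the rest with the debtor. We study pure Nash equilibria when balance sheets are known, block capacity does not bind, and banks maximize net worth. For $\theta=0$ and continuous fees, the Eisenberg--Noe payments are an equilibrium outcome in every network with positive cash holdings. They are the only one unless some creditor is a bottleneck, and the corresponding condition on the liability graph is sharp. For every $\theta$, including the original mechanism $\theta=1$, a pure equilibrium exists on a fee grid when each claim is small relative to the grid step times the debtor's deposits. For $\theta<1$ and small claims, every pure equilibrium satisfies the Glasserman--Young clearing equations with bankruptcy cost $\theta/(1-\theta)$. The relative error vanishes with the grid step and does not depend on the number of banks.
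\end{abstract}

\section{Introduction}\label{sec:intro}

Most models of default contagion assume that a failed bank pays all of its creditors the same fraction of their claims. Amini, Bichuch and Feinstein~\cite{ABF} replace this rule with a market. Creditors attach fees to their claims, and miners execute the claims with the highest fees first. Those authors regard pro-rata repayment as a feature of centralized systems, since it takes a court or a clearinghouse to enforce it~\cite[Section~3]{ABF}. In this paper we ask whether the market can deliver the rule that it replaces. It can, and the recovery rate that it delivers depends on who keeps the fee.

The remainder of this introduction reviews related work, motivates the question and summarizes the results. Section~\ref{sec:overview} states the standing assumptions, and Section~\ref{sec:central} recalls two centralized clearing models. Section~\ref{sec:decentral} defines blockchain clearing with refunds. Section~\ref{sec:bidding} obtains the two centralized models from equilibrium bidding, and Section~\ref{sec:conclusion} lists the questions left open.

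\subsection{Literature Review}

Eisenberg and Noe~\cite{EN} introduced pro-rata clearing of networks, and bankruptcy costs were added in~\cite{RV,GY}. In these models the division rule and the costs are inputs. Cs\'oka and Herings justify the pro-rata rule by axioms~\cite{CH21} and study decentralized processes that carry out a given rule~\cite{CH18}. In the games of~\cite{BHS,KKZ,HW}, the \emph{debtors} choose whom to pay first, and pro-rata payment need not be an equilibrium. In~\cite{ABF} the \emph{creditors} compete. That paper proves that mixed equilibria exist for discrete bids, that zero fees are an equilibrium when nobody defaults, and that pure equilibria can fail to exist.

For a single estate of fixed size, strategic foundations of the proportional rule are known~\cite{DSV,GGV}. The closest is the game of Garc\'ia-Jurado, Gonz\'alez-D\'iaz and Villar~\cite{GGV}, in which claimants compete by conceding part of their claims. The one-debtor case of our Theorem~\ref{thm:EN} rests on the same idea, and we do not regard it as new. We also use two ideas from price competition. Undercutting forces competitive outcomes in pure strategies~\cite{Dubey}, and a price grid can restore pure equilibria among many small sellers~\cite{RC}. The description of losses by a Markov chain is standard in contagion models; see, e.g.,~\cite{GY}.

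The strategic results just cited take the estate, or the endowments being traded, as given. In a network each estate depends on the bids on the other estates. We know of no earlier derivation of the clearing models of~\cite{EN} or~\cite{GY} from competition among creditors in a network.

\subsection{Motivation}

In the example of~\cite[Section~5.1]{ABF}, a debtor holds $1.5$ and owes $1$ to each of two creditors. There is no pure equilibrium, and the symmetric mixed equilibrium pays each creditor about $0.54$. Suppose instead that the fee stays with the debtor. A bid is then an offer to settle at a discount. A creditor who offers $25\%$ collects $0.75$ whatever its rival does, so competition divides the estate pro rata.

This argument does not extend directly to networks. A bank that jumps the queue takes money from other banks, which may be its own debtors. The loss can come back to it and cancel the gain. Example~\ref{ex:bottleneck} shows that this can sustain an equilibrium in which a bank fails although pro-rata clearing would leave it solvent. We therefore need to know when the feedback matters. We also need to pay the miners, and any positive share of the fees can destroy existence when fees are continuous (Example~\ref{ex:none}).

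\subsection{Primary Contributions}

All results concern pure equilibria under the assumptions of Section~\ref{sec:overview}. The miner keeps a share $\theta$ of each fee.
\begin{enumerate}
\item \emph{Eisenberg--Noe clearing without an authority.} For $\theta=0$ and continuous fees, it is an equilibrium for each creditor to bid its debtor's Eisenberg--Noe loss rate. In networks without a bottleneck, every equilibrium yields the Eisenberg--Noe payments (Theorem~\ref{thm:EN}). Among liability graphs in which every bank has a path to a debt-free node, we identify exactly those for which this holds for all balance sheets (Corollary~\ref{cor:graph}). If every debtor has two depositors, the conclusion holds for a wide class of rules for breaking ties between equal fees (Proposition~\ref{prop:ties}).

\item \emph{Pure equilibria with paid miners.} Let fees be multiples of $1/F$, and let no claim exceed the fraction $1/(F+1)$ of the debtor's deposits. Then an equilibrium exists for every $\theta\in[0,1]$ (Theorem~\ref{thm:exist}). This covers the original mechanism, for which the order $1/F$ cannot be improved.

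\item \emph{The endogenous recovery rate.} Let $\theta<1$, and let no claim exceed one fifth of the debtor's deposits. Then every equilibrium solves the Glasserman--Young equations with $\gamma=\theta/(1-\theta)$, up to an error of $8/F+2\sqrt{\gamma/F}$ per unit of total debt (Theorem~\ref{thm:GY}). The square root cannot be removed.
\end{enumerate}

\section{Overview of Financial Setting}\label{sec:overview}

There are $n$ nodes, called banks. Bank $i$ holds cash $x_i>0$ and owes $L_{ij}\ge0$ to bank $j$, with $L_{ii}=0$. Put $\bar L_i=\sum_jL_{ij}$ and $\Lambda=\sum_i\bar L_i$. Bank $i$ is a \emph{debtor} if $\bar L_i>0$ and is \emph{debt-free} otherwise. A \emph{depositor} of $i$ is a debt-free node whose only claim is on $i$. Depositors play the role of the society node of~\cite{ABF}, but they bid separately. There is no collateral.

Bids are placed once $x$ and $L$ are known. Claims are divisible, and each may be split among finitely many fees. A block has room for every pair of counterparties, as in~\cite[Section~4.2]{ABF}. Each bank maximizes its terminal net worth, even when that is negative. This is the total-assets objective of~\cite{BHS,HW}, and Remark~\ref{rem:objective} compares it with the objective of~\cite{ABF}.

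\section{Default Contagion in Centralized Clearing Systems}\label{sec:central}

For $\gamma\ge0$ let $G_\gamma(y)=\min\{1,((1+\gamma)y-\gamma)^+\}$. Consider the following equations for the total assets of the banks, in which the sum runs over debtors:
\begin{equation}\label{eq:central}
a_j=x_j+\sum_iG_\gamma(a_i/\bar L_i)\,L_{ij}.
\end{equation}
The case $\gamma=0$ is the Eisenberg--Noe model. The case $\gamma>0$ is the model of Glasserman and Young~\cite{GY}, in which a default destroys $\gamma$ times the shortfall, up to the whole estate. Let
\[
\beta=\max_{i\text{ debtor}}\ \sum_{k\text{ debtor}}L_{ik}/\bar L_i .
\]

\begin{proposition}\label{prop:central}
System~\eqref{eq:central} has a unique solution if $\gamma=0$ or $(1+\gamma)\beta<1$.
\end{proposition}
\begin{proof}
By~\cite[Theorems~1 and~2]{EN}, a pro-rata clearing vector exists and is unique when every bank has positive cash. In the second case, the right side of~\eqref{eq:central} is an $\ell^1$ contraction in the coordinates of the debtors, and these determine the other coordinates.
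\end{proof}

In these cases write $r_i^\gamma=G_\gamma(a_i/\bar L_i)$ for the recovery rates. For $\gamma=0$ we write $a^*$ for the solution and $r_i=r_i^0>0$.

\section{Default Contagion in Decentralized Clearing Systems}\label{sec:decentral}

\subsection{Blockchain Clearing with Refunds}

We describe a fee $f$ by its \emph{price} $p=1-f$. For $F\in\mathbb N$, the admissible prices are the multiples of $\tau=1/F$ in $[0,1]$. For $F=\infty$, all prices in $[0,1]$ are admissible and $\tau=0$. A bid by $j$ on $L_{ij}$ is a finitely supported function $b_{ij}\ge0$ on the admissible prices with $\sum_pb_{ij}(p)=L_{ij}$.

Fix $\theta\in[0,1]$. When one unit of debt is executed at fee $f$, it is discharged, the creditor receives $1-f$, and the miner receives $\theta f$. The remaining $(1-\theta)f$ stays in the debtor's account. The debtor's cost, and the fraction of that cost which reaches the creditor, are
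\[
c(p)=\theta+(1-\theta)p,\qquad \sigma(p)=p/c(p),
\]
with $\sigma\equiv1$ if $\theta=0$. The case $\theta=1$ is the mechanism of~\cite{ABF}.

Each miner maximizes the revenue of the current block, using the cash that debtors hold at the start of that block. A unit of a debtor's cash earns the miner $1-\sigma(p)$, which is strictly decreasing in $p$ for every $\theta>0$. The miner therefore executes each debtor's bids in increasing order of price until the cash runs out. As in the algorithm of~\cite[Section~4.1]{ABF}, zero-fee bids are executed too, and bids at the same price are executed in equal proportions. At $\theta=0$ the miner is indifferent, and we keep the same order.

Let $R_{ij}(y)$ be what $j$ has received from $i$ once total assets $y$ have been applied in this way. These functions are continuous and nondecreasing, and
\begin{equation}\label{eq:lip}
\sum_j\bigl(R_{ij}(y')-R_{ij}(y)\bigr)\le y'-y\qquad\text{for }y\le y'.
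\end{equation}
Define $\Phi_j(a)=x_j+\sum_iR_{ij}(a_i)$.

\begin{lemma}\label{lem:least}
The cumulative assets of the banks converge to the least fixed point $a$ of $\Phi$. If bids $b^\eta$ on a fixed finite set of prices converge to $b$ as $\eta\to0$, then their terminal assets satisfy $\liminf_{\eta\to0}a^\eta\ge a$.
\end{lemma}
\begin{proof}
The cumulative assets after block $t$ satisfy $a^t=\Phi(a^{t-1})$ with $a^0=x$. This sequence increases and stays below every fixed point. It is bounded, and its limit is a fixed point by continuity. For the second claim, $\Phi$ is jointly continuous in the assets and the bid amounts. Every limit point of the bounded family $a^\eta$ is thus a fixed point for $b$, and so is at least $a$.
\end{proof}

Discharging all bids against $i$ costs $\ell_i=\sum_{j,p}c(p)b_{ij}(p)\le\bar L_i$. The terminal net worth of $i$ is $K_i=a_i-\ell_i$, and its terminal cash is $V_i=K_i^+$. Debt-free nodes have $V_i>0$. We abbreviate $R_{ij}=R_{ij}(a_i)$ and write $C_{ij}$ for the cash that $i$ spends on the bids of $j$. When $\theta=0$, cash is conserved: $\sum_iV_i=\sum_ix_i$ at every fixed point.

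\subsection{Propagation of Losses}

If $V_i=0$, the \emph{marginal price} $q_i$ is the highest price at which a bid against $i$ is executed. If $V_i>0$, put $q_i=1$. Let $\varphi_i(p)$ be the executed fraction at price $p$. It equals $1$ below $q_i$, lies in $(0,1]$ at $q_i$, and equals $0$ above $q_i$. When $V_i>0$ we take $\varphi_i\equiv1$. In particular,
\[
R_{ij}\le q_iL_{ij}\qquad\text{and}\qquad R_{ij}\le\sigma(q_i)C_{ij}.
\]
Since $x_i>0$, we have $c(q_i)>0$.

A small loss at $i$ falls on the bids at its marginal price. Thus $R_{ik}(a_i-v)=R_{ik}-vT_{ik}$ for small $v\ge0$, where
\[
T_{ik}=\sigma(q_i)\frac{b_{ik}(q_i)}{\sum_mb_{im}(q_i)}\quad\text{if }V_i=0,\qquad T_{ik}=0\quad\text{if }V_i>0.
\]
The matrix $T$ is substochastic, so it defines a Markov chain with killing. Let $h_{ij}$ be the probability that the chain started at $i$ ever visits $j$. Then $h_{jj}=1$, and
\begin{equation}\label{eq:harm}
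\sum_kT_{ik}h_{kj}\le h_{ij},\qquad\text{with equality if }i\ne j.
\end{equation}

The next lemma controls large changes of bids. Given a second profile, marked by primes, we call $(R_{ik}(a_i)-R'_{ik}(a_i))^+$ the \emph{direct loss} of $k$ at $i$. Both terms are evaluated at the original assets.

\begin{lemma}\label{lem:loss}
\begin{enumerate}
\item[(i)] If the direct losses sum to $\delta$, then $\sum_{k\text{ debt-free}}(a_k-a_k')^+\le\delta$.
\item[(ii)] Suppose that only $j$ changes its bid against $i$, and that at assets $a_i$ the new bid uses at most $w\ge0$ more cash than the old one. Then the direct losses of the other creditors at $i$ sum to at most $\sigma(q_i)w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $v=(a-a')^+$. Then
\[
v_k\le\sum_i\bigl(R_{ik}(a_i)-R'_{ik}(a_i)\bigr)^++\sum_i\bigl(R'_{ik}(a_i)-R'_{ik}(a_i')\bigr)^+.
\]
Summing over $k$ and using~\eqref{eq:lip} gives $\sum_kv_k\le\delta+\sum_{i\text{ debtor}}v_i$.

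(ii) The executed amounts of the other creditors are nondecreasing functions of the total cash spent on them, and these functions do not depend on the bid of $j$. That total falls by at most $w$. All of it was spent at prices at most $q_i$, so each unit delivered at most $\sigma(q_i)$.
\end{proof}

\section{Equilibrium Bidding}\label{sec:bidding}

Bank $j$ chooses the bids $(b_{ij})_i$ to maximize $K_j$. Since $\ell_j$ does not depend on these bids, it maximizes $a_j$. An \emph{equilibrium} is a pure Nash equilibrium of this game.

\begin{remark}\label{rem:objective}
In~\cite{ABF} a bank maximizes a utility of $K_j^+$. Every equilibrium in our sense is an equilibrium for any such nondecreasing utility, so our existence results apply to that objective. The results about \emph{all} equilibria need a failing bank to prefer collecting more. For instance, let $x=(2,1,1)$, $L_{12}=1$ and $L_{23}=5$, and let bank $3$ bid a zero fee. Bank $2$ ends with no cash whatever it bids. If it cared only about $K_2^+$, it could forgive its claim in equilibrium.
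\end{remark}

We begin with a first-order condition. It says that when $j$ takes a little more cash from $i$, at most the fraction $h_{ij}$ returns to $j$ as a loss.

\begin{lemma}\label{lem:foc}
In an equilibrium, let $b_{ij}(p)>0$ and let $p'>p\varphi_i(p)$ be admissible. If $V_i=0$, assume also that $p'<q_i$. Then
\begin{equation}\label{eq:foc}
p'-p\varphi_i(p)\le h_{ij}\bigl(c(p')-c(p)\varphi_i(p)\bigr).
\end{equation}
In particular, if $V_i>0$, then all bids against $i$ have price $1$ and $a_i>\bar L_i$.
\end{lemma}
\begin{proof}
Put $\Delta_R=p'-p\varphi_i(p)>0$ and $\Delta_C=c(p')-c(p)\varphi_i(p)$. If $p\le p'$, then clearly $\Delta_C\ge0$. If $p>p'$, then $c(p')\ge p'/\sigma(p)>c(p)\varphi_i(p)$, so again $\Delta_C\ge0$.

Let $j$ move a small amount $\eta$ of this claim from $p$ to $p'$. For small $s\ge0$, the new payments satisfy
\begin{equation}\label{eq:expand}
R^\eta_{ik}(a_i-s)=R_{ik}+\eta\Delta_R\ind{k=j}-(s+\eta\Delta_C)\bigl(T_{ik}+O(\eta)\bigr).
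\end{equation}
Indeed, if $V_i>0$, all bids are still executed and the last term is zero. If $V_i=0$, executing the new bids in the old fractions $\varphi_i$ would cost $a_i+\eta\Delta_C$. The deficit $s+\eta\Delta_C$ is small and nonnegative, so it falls on the bids at price $q_i$. Their proportions have changed by $O(\eta)$.

Let $v=(a-a^\eta)^+$, which tends to $0$ by Lemma~\ref{lem:least}. Monotonicity gives $a_k^\eta\ge x_k+\sum_lR^\eta_{lk}(a_l-v_l)$. By~\eqref{eq:expand},
\[
a_k-a_k^\eta\le\sum_lv_lT_{lk}+\eta\Delta_CT_{ik}-\eta\Delta_R\ind{k=j}+o(\eta).
\]
The left side may be replaced by $v_k$. For $k\ne j$, this is because the right side is nonnegative up to $o(\eta)$. For $k=j$, it is because $a_j^\eta\le a_j$ in equilibrium. Multiply by $h_{kj}$, sum over $k$, and use~\eqref{eq:harm}:
\[
\sum_kv_kh_{kj}\le\sum_lv_lh_{lj}+\eta(h_{ij}\Delta_C-\Delta_R)+o(\eta).
\]
This proves~\eqref{eq:foc}. If $V_i>0$, then $h_{ij}=0$, and the choice $p'=1$ rules out $p<1$.
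\end{proof}

\subsection{Full Refunds and Eisenberg--Noe Clearing}

In this subsection $\theta=0$ and $F=\infty$. Competition can fail when a creditor will receive a debtor's money whoever is paid first.

\begin{definition}\label{def:bottleneck}
A claim $L_{ij}>0$ is a \emph{bottleneck} if $i$ has at least two creditors and there is a set $S$ of debtors, with $i\in S$ and $j\notin S$, such that all creditors of members of $S$ lie in $S\cup\{j\}$ and $\sum_{k\in S}x_k\le\sum_{k\in S}L_{kj}$.
\end{definition}

There is no bottleneck if, for example, every debtor has two debt-free creditors, however small their claims.

\begin{theorem}\label{thm:EN}
Let $\theta=0$ and $F=\infty$.
\begin{enumerate}
\item[(i)] Bidding each claim $L_{ij}$ entirely at the fee $1-r_i$ is an equilibrium. All bids are executed in full, so $R_{ij}=r_iL_{ij}$. No coalition can strictly increase the terminal cash of all its members by deviating.
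\item[(ii)] If no claim is a bottleneck, then every equilibrium has $R_{ij}=r_iL_{ij}$ for all claims. Moreover, every claim on a debtor $i$ with at least two creditors is bid entirely at the fee $1-r_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Under these bids, $R_{ij}(y)=\min\{r_i,y/\bar L_i\}L_{ij}$. Hence $\Phi$ is the Eisenberg--Noe map for the liabilities $r_iL_{ij}$. It has a unique fixed point by Proposition~\ref{prop:central}, and $a^*$ is one. So all bids are executed.

Suppose that $j$ deviates. No other bank receives more than it asks, so $a_i'\le a_i^*$ for $i\ne j$. Fix a debtor $i$ of $j$. If no bid of $j$ above the price $r_i$ is executed, then $j$ receives at most $r_iL_{ij}$ from $i$. Otherwise $r_i<1$, so $a_i^*=r_i\bar L_i$, and the bids of the other creditors are executed in full. Then $j$ receives at most $a_i^*-r_i(\bar L_i-L_{ij})=r_iL_{ij}$. The deviation is not profitable.

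Now suppose that a coalition $J$ deviates and that $V_k'>V_k$ for all $k\in J$. Let $W=\{k\notin J:a_k'<a_k^*\}$. The bids against $i$ at prices up to $r_i$ cost at most $r_i\bar L_i=a_i^*-V_i$. If $i\notin W$, they are all executed, because either $V_i'>0$ or $a_i'\ge a_i^*$. Members of $W$ still bid these prices, so
\[
\sum_{k\in W}(a_k^*-a_k')\le\sum_{i\in W}(a_i^*-a_i'-V_i)^+.
\]
This forces $V_k=0$ on $W$. If $k\notin J\cup W$ and $V_k>0$, then $V_k'\ge a_k^*-\bar L_k=V_k$. Thus $V'\ge V$, with strict inequality on $J$. This contradicts conservation of cash.

(ii) Fix an equilibrium and a claim $L_{ij}>0$ with $h_{ij}<1$. Since $c(p)=p$, inequality~\eqref{eq:foc} fails for every $p'$ with $p\varphi_i(p)<p'<q_i$. Hence $p\varphi_i(p)\ge q_i>0$ whenever $b_{ij}(p)>0$. This shows that
\begin{equation}\label{eq:flat}
h_{ij}<1\quad\Longrightarrow\quad L_{ij}\text{ is bid entirely at price }q_i\text{ and is executed in full}.
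\end{equation}

Call $(i,j)$ \emph{exceptional} if $L_{ij}>0$, $h_{ij}=1$, and $i$ has at least two creditors. Put $S_j=\{k\ne j:h_{kj}=1\}$. Suppose that exceptional pairs exist, and choose one with $|S_j|$ as large as possible. We show that $L_{ij}$ is a bottleneck with $S=S_j$.

Each $k\in S_j$ has $V_k=0$, since its row of $T$ is nonzero. In particular $k$ is a debtor. By~\eqref{eq:harm}, $T_{km}>0$ implies $m\in S_j\cup\{j\}$. So the chain started in $S_j$ stays there until it reaches $j$, which it does almost surely.

Suppose that some $k\in S_j$ has a creditor $m\notin S_j\cup\{j\}$. Then $T_{km}=0$, so $m$ has no bid at price $q_k$. Hence $k$ has another creditor, and $h_{km}=1$ by~\eqref{eq:flat}. Thus $(k,m)$ is exceptional. From $S_j$ the chain reaches $j$ before it can reach $m$, so $h_{lm}=h_{jm}$ for all $l\in S_j$. Taking $l=k$ shows that this common value is $1$. Hence $S_m\supseteq S_j\cup\{j\}$, which contradicts maximality.

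All creditors of members of $S_j$ therefore lie in $S_j\cup\{j\}$. The members keep no cash, so $\sum_{k\in S_j}x_k\le\sum_{k\in S_j}R_{kj}\le\sum_{k\in S_j}L_{kj}$. Hence $L_{ij}$ is a bottleneck, contrary to assumption.

There are thus no exceptional pairs. By~\eqref{eq:flat}, a debtor with at least two creditors pays $q_iL_{ij}$ to each creditor $j$. Either $V_i=0$ and $q_i\bar L_i=a_i$, or $q_i=1$ and $a_i>\bar L_i$. In both cases $q_i=G_0(a_i/\bar L_i)$. A debtor with one creditor pays $a_i\le\bar L_i$ if $V_i=0$, and pays $\bar L_i<a_i$ otherwise, by Lemma~\ref{lem:foc}. So $a$ solves~\eqref{eq:central} with $\gamma=0$, and $a=a^*$.
\end{proof}

The \emph{liability graph} has an edge $(i,j)$ whenever $L_{ij}>0$. At the level of graphs, the condition in Theorem~\ref{thm:EN} is exact.

\begin{corollary}\label{cor:graph}
Let $\theta=0$ and $F=\infty$. Fix a liability graph in which every debtor has a path to a debt-free node. The following are equivalent.
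\begin{enumerate}
\item[(a)] For all $x>0$ and all $L$ with this graph, every equilibrium yields the Eisenberg--Noe payments.
\item[(b)] For every edge $(i,j)$ such that $i$ has at least two creditors, some path from $i$ to a debt-free node does not contain $j$.
\end{enumerate}
\end{corollary}
\begin{proof}
A path from $i$ to a debt-free node can leave the set $S$ of Definition~\ref{def:bottleneck} only through $j$. So (b) excludes bottlenecks and implies (a).

Suppose that (b) fails at $(i,j)$. Let $S$ be the set of nodes reachable from $i$ without visiting $j$. Its members are debtors, and their creditors lie in $S\cup\{j\}$. Take any $L$ with the given graph, and obtain $\tilde L$ by halving $L_{ij}$. The matrix $\Pi$ of relative liabilities of $\tilde L$ among debtors has spectral radius below $1$, by the path assumption. The Eisenberg--Noe assets of the debtors are therefore at most $(I-\Pi^\top)^{-1}x$. Choose $x$ so small that all recovery rates $\tilde r_k$ of $\tilde L$ are below $1$.

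Use the bids of Theorem~\ref{thm:EN}(i) for $\tilde L$, and let $j$ bid the other half of $L_{ij}$ at price $0$. That half costs nothing, so no bank other than $j$ can gain by deviating. From each debtor $l\notin S$, bank $j$ can obtain at most $\tilde r_lL_{lj}$, as in the proof of Theorem~\ref{thm:EN}(i). From $S$ as a whole it can obtain at most
\[
\sum_{k\in S}x_k+\sum_{l\notin S}\sum_{k\in S}\tilde r_lL_{lk}.
\]
It already obtains these amounts, because the members of $S$ keep no cash. The profile is thus an equilibrium. In it, $i$ pays $j$ at half the rate of its other creditors, so (a) fails.
\end{proof}

A bottleneck can also change which banks fail.

\begin{example}\label{ex:bottleneck}
Let $x=(15,1,1,1)$, $L_{12}=L_{13}=L_{14}=10$, $L_{23}=20$ and $L_{34}=11$. The claim $L_{14}$ is a bottleneck. Under Eisenberg--Noe clearing, bank $3$ has assets $12$ and is solvent.

Let banks $2$, $3$ and $4$ bid the prices $0.8$, $0$ and $0.7$ against bank $1$, and let the other two claims have price $1$. Then $a=(15,9,10,18)$, and bank $3$ fails. This is an equilibrium. Bank $4$ already collects all the cash in the system. Bank $2$ can collect more than $7$ only after bank $4$ has received $7$, so it cannot collect more than $8$. Whatever bank $3$ bids, the bids against bank $1$ at prices up to $0.7$ cost at most $14$. Bank $4$ then still receives $7$ from bank $1$, so $a_3\le10$.
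\end{example}

The mechanism rations equal bids proportionally, and one might suspect that this is the source of the pro-rata outcome. To test this, let an arbitrary \emph{tie rule} divide the cumulative cash available at each price among the amounts requested at that price. Call the rule \emph{regular} if it has three properties. It is continuous, with a zero request treated as no bid. Each award is nondecreasing in the cash. Removing one bid together with its award leaves the other awards unchanged. Fixed priority orders, constrained equal awards, constrained equal losses and the Talmud rule are all regular. Lemmas~\ref{lem:least} and~\ref{lem:loss} hold for regular rules with the same proofs.

\begin{proposition}\label{prop:ties}
Let $\theta=0$ and $F=\infty$, and let every debtor have at least two depositors. Under any regular tie rule, every equilibrium yields the Eisenberg--Noe payments. An equilibrium exists if the rule also leaves every tied bid short whenever cash is short, as constrained equal losses and the Talmud rule do.
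\end{proposition}
\begin{proof}
Fix an equilibrium. We first describe a safe way to rebid. Suppose that $j$ rebids each claim $L_{ij}$ at a single price within $\eta$ of $R_{ij}/L_{ij}$. Suppose also that, at each such $i$, a depositor other than $j$ currently collects at least $\varepsilon>0$ at prices above the new price, where $\varepsilon$ does not depend on $\eta$. We claim that for small $\eta$ all new bids are executed in full.

Whenever the new bid against $i$ is not fully executed, that depositor loses at least $\varepsilon$. At assets $a_i$ this is impossible, since the other creditors lose at most $\eta L_{ij}$ by Lemma~\ref{lem:loss}(ii). So the direct loss of $j$ at $i$ is also at most $\eta L_{ij}$, and all direct losses sum to at most $2\eta\Lambda$. By Lemma~\ref{lem:loss}(i), no depositor loses $\varepsilon$ in the new terminal state. This proves the claim.

Fix a debtor $i$. For each depositor $k$, let $t_k$ be the highest price at which $k$ collects anything, with $t_k=0$ if it collects nothing. Then $R_{ik}/L_{ik}\le t_k$. If $R_{ik}/L_{ik}<t_m$ for another depositor $m$, the claim lets $k$ gain by bidding $R_{ik}/L_{ik}+\eta$. So all the numbers $R_{ik}/L_{ik}$ and $t_k$ equal a common value $t\le q_i$. If $t>0$, every deposit is bid at $t$ and executed in full.

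Suppose that $t<q_i$, and let a depositor move an amount $\eta$ to a price $p'\in(t,q_i)$. The original bids at prices up to $p'$ cost strictly less than $a_i$. By Lemma~\ref{lem:least}, all new bids at those prices are executed when $\eta$ is small, and the depositor gains. Hence $t=q_i>0$.

Finally, suppose that some other creditor $j$ has $R_{ij}<q_iL_{ij}$ for some $i$. Let it bid $R_{ij}/L_{ij}+\eta$ at every such $i$, and $q_l-\eta^2$ at each of its other debtors $l$. By the claim, it gains for small $\eta$. So $R_{ij}=q_iL_{ij}$ for all claims. As before, $q_i=G_0(a_i/\bar L_i)$ and $a=a^*$.

For existence, use the bids of Theorem~\ref{thm:EN}(i). Then $a^*$ is a fixed point, so $a\le a^*$. Conservation of cash shows that both vectors give every bank the same terminal cash. Thus the depositors' bids are fully executed. By the extra assumption on the rule, so are all bids. The argument against unilateral deviations in Theorem~\ref{thm:EN}(i) does not use the tie rule.
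\end{proof}

\subsection{Partial Refunds and Bankruptcy Costs}

We now allow any $\theta$ and return to proportional ties. In this subsection every debtor has at least two depositors, so $\beta<1$. Let $d_i$ be the total claim of the depositors of $i$, and define the \emph{concentration}
\[
\kappa=\max_{i\text{ debtor}}\ \max_j\ L_{ij}/d_i.
\]

\begin{theorem}\label{thm:exist}
Let $F<\infty$ and $\theta\in[0,1]$. If $\theta=0$ or $\kappa\le1/(F+1)$, there is an equilibrium in which all claims on the same debtor are bid at one price. For $\theta=0$ it yields exactly the Eisenberg--Noe payments.
\end{theorem}
\begin{proof}
For $y\ge0$, let $Q(y)$ be the largest $q\in\{\tau,2\tau,\dots,1\}$ with $q-\tau\le\sigma(q)y$. Put
\[
\rho(y)=\min\{Q(y),\sigma(Q(y))\,y\}.
\]
Both functions are nondecreasing, and $\rho(y)\ge Q(y)-\tau$. If $q=Q(y)<1$, maximality gives
\begin{equation}\label{eq:gap}
y<\frac{q}{\sigma(q+\tau)}=c(q)-\frac{\theta\tau}{q+\tau}\le c(q)-\theta\tau .
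\end{equation}
In particular, $\rho=G_0$ when $\theta=0$.

By Tarski's theorem there is a vector $a$ with $a_j=x_j+\sum_i\rho(a_i/\bar L_i)L_{ij}$. Let all creditors of $i$ bid $Q(a_i/\bar L_i)$. Then $a$ is a fixed point of $\Phi$. It is the only one, because $\Phi$ is now an $\ell^1$ contraction with constant $\beta$ in the coordinates of the debtors.

Let $j$ deviate, and let $a'$ and $R'_{ik}$ be the new terminal assets and payments. Put $u=(a'-a)^+$. We claim that for each debtor $i\ne j$,
\begin{equation}\label{eq:local}
(R'_{ij}-R_{ij})+\sum_{k\ne j,\ k\text{ debtor}}(R'_{ik}-R_{ik})^+\le u_i .
\end{equation}
Write $y=a_i/\bar L_i$, $q=Q(y)$ and $B=\bar L_i-L_{ij}>0$. If $y\ge c(q)$, then $q=1$ by~\eqref{eq:gap}. All claims on $i$ were then paid at face value, and~\eqref{eq:local} is clear. Assume that $y<c(q)$, so that $\rho(y)=\sigma(q)y$. After the deviation, let $i$ spend $z$ per unit of the other creditors' claims. There are three cases.
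\begin{enumerate}
\item \emph{$z<y$.} The other creditors lose, and no bid above $q$ is executed. A bid of $j$ at price $q$ yields $\sigma(q)z<\rho(y)$ per unit. A bid at a lower price yields at most $q-\tau\le\rho(y)$. So the left side of~\eqref{eq:local} is nonpositive.

\item \emph{$z\ge y$, and no bid above $q$ is executed.} None of the other creditors loses. All creditors together receive at most $\sigma(q)a_i'\le\rho(y)\bar L_i+u_i$. This gives~\eqref{eq:local}.

\item \emph{A bid above $q$ is executed.} Then $q<1$ and $z=c(q)$, so $R'_{ij}\le a_i+u_i-c(q)B$. Since $y-\rho(y)\le c(q)-q\le\theta$,
\[
R'_{ij}-R_{ij}\le u_i+\theta L_{ij}-(c(q)-y)B.
\]
Let $d'$ be the deposits at $i$ not held by $j$. The sum in~\eqref{eq:local} is at most $(c(q)-y)(B-d')$. By~\eqref{eq:gap}, the left side of~\eqref{eq:local} is at most $u_i+\theta(L_{ij}-\tau d')$. This is at most $u_i$, since either $\theta=0$ or $d'\ge d_i-L_{ij}\ge FL_{ij}$.
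\end{enumerate}

The bids against $j$ are unchanged, so the increases in its payments to debtors sum to at most $\beta u_j$. Add this bound to the sum of~\eqref{eq:local} over $i$, and use $u_k\le\sum_i(R'_{ik}-R_{ik})^+$:
\[
a_j'-a_j+\sum_{k\ne j,\ k\text{ debtor}}u_k\le\sum_{i\ne j,\ i\text{ debtor}}u_i+\beta u_j .
\]
Thus $a_j'-a_j\le\beta(a_j'-a_j)^+$, and so $a_j'\le a_j$.
\end{proof}

These equilibria split no claim, so they remain equilibria when bid amounts are discretized as in~\cite{ABF}. We next describe all equilibria.

\begin{theorem}\label{thm:GY}
Let $\kappa\le1/5$, $F\in\mathbb N\cup\{\infty\}$ and $\theta\in[0,1]$. In every equilibrium, every bank $j$ satisfies
\begin{equation}\label{eq:prorata}
\sum_i|R_{ij}-q_iL_{ij}|\le4\tau\sum_iL_{ij}.
\end{equation}
If $\theta<1$ and $\gamma=\theta/(1-\theta)$, then also
\begin{equation}\label{eq:GY}
\sum_{i,j}\bigl|R_{ij}-G_\gamma(a_i/\bar L_i)L_{ij}\bigr|\le\bigl(8\tau+2\sqrt{\gamma\tau}\bigr)\Lambda .
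\end{equation}
\end{theorem}
\begin{proof}
If $F=\infty$, run the following argument with an arbitrary $\tau>0$ and then let $\tau\to0$. Put $g_{ij}=q_iL_{ij}-R_{ij}\ge0$.

\emph{Step 1: most depositors bid near the marginal price.} Fix a debtor $i$ with $q=q_i>2\tau$. The chain started at $i$ survives its first step with probability at most $\sigma(q)$, and it visits at most one depositor. So all depositors $k$ of $i$, with at most one exception, have $h_{ik}\le\sigma(q)/2$. Call them \emph{typical}.

Let a typical depositor bid a positive amount at price $p$. If $p<q-\tau$, Lemma~\ref{lem:foc} with $p'=q-\tau$ gives $q-\tau-p\le\frac12(1-\theta)(q-\tau-p)$, which is impossible. Hence $p\ge q-\tau$. If $p\varphi_i(p)<q-\tau$, the same lemma gives
\[
q-\tau-p\varphi_i(p)\le\tfrac12\sigma(q)\bigl(c(q-\tau)-c(p)\varphi_i(p)\bigr)\le\tfrac12\bigl(q-p\varphi_i(p)\bigr).
\]
Here we used $\sigma(q)c(p)\ge p$ for $p\le q$, and $\varphi_i(p)=0$ for $p>q$. So in all cases $p\varphi_i(p)\ge q-2\tau$. A typical depositor therefore bids only prices of at least $q-\tau$, and it recovers at least $q-2\tau$ per unit.

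\emph{Step 2: any bank can bid ahead of these depositors.} Fix $j$, and put $A=\sum_iL_{ij}$ and $g=\sum_ig_{ij}$. At each of its debtors $i$ with $q_i>2\tau$, let $j$ rebid its whole claim at price $q_i-2\tau$. Its other bids stay unchanged.

The typical depositors of such an $i$, other than $j$, hold claims of at least $3d_i/5\ge3L_{ij}$. They receive nothing until the new bid is fully executed. Hence, at any level of the assets of $i$,
\begin{equation}\label{eq:cushion}
\text{the new bid is fully executed, or these depositors lose at least }3(q_i-2\tau)L_{ij}.
\end{equation}

We bound the direct losses at $i$. The new bid uses at most $c(q_i)L_{ij}-C_{ij}$ more cash than the old one. By Lemma~\ref{lem:loss}(ii), the other creditors lose at most $q_iL_{ij}-\sigma(q_i)C_{ij}\le g_{ij}$. The direct loss of $j$ is at most $2\tau L_{ij}$. This is clear if the new bid is fully executed at assets $a_i$. Otherwise~\eqref{eq:cushion} gives $g_{ij}\ge(q_i-2\tau)L_{ij}$, which means $R_{ij}\le2\tau L_{ij}$.

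By Lemma~\ref{lem:loss}(i), all depositors together lose at most $g+2\tau A$ in the new terminal state. By~\eqref{eq:cushion}, bank $j$ then receives at least
\[
\sum_i(q_i-2\tau)L_{ij}-\tfrac13(g+2\tau A).
\]
In equilibrium this cannot exceed $\sum_iq_iL_{ij}-g$. Hence $g\le4\tau A$, which is~\eqref{eq:prorata}.

\emph{Step 3: the budget determines the recovery rate.} If $V_i>0$, debtor $i$ contributes nothing to~\eqref{eq:GY}, by Lemma~\ref{lem:foc}. Let $V_i=0$. Write $R_i=\sum_jR_{ij}$ and $g_i=\sum_jg_{ij}$. Let $M_i$ be the executed face value, and put $U_i=\bar L_i-M_i$. Since $i$ spends all of its assets and $R_i\le q_iM_i$,
\begin{equation}\label{eq:budget}
a_i=\theta M_i+(1-\theta)R_i,\qquad q_iU_i\le g_i,\qquad R_iU_i\le\bar L_ig_i .
\end{equation}
The first relation gives $(1+\gamma)a_i-\gamma\bar L_i=R_i-\gamma U_i$. With $G=G_\gamma(a_i/\bar L_i)$, it follows that
\[
0\le R_i-G\bar L_i=\min\{R_i,\gamma U_i\}\le\sqrt{\gamma\bar L_ig_i}.
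\]
Therefore
\[
\sum_j|R_{ij}-GL_{ij}|\le g_i+|q_i-G|\bar L_i\le2g_i+\sqrt{\gamma\bar L_ig_i}.
\]
By Step 2, $\sum_ig_i\le4\tau\Lambda$. Summing over $i$ and applying the Cauchy--Schwarz inequality gives~\eqref{eq:GY}.
\end{proof}

\begin{corollary}\label{cor:distance}
Let $\kappa\le1/5$. Every equilibrium satisfies
\[
\sum_{i,j}|R_{ij}-r_iL_{ij}|\le\frac{2(8\tau+\theta)}{1-\beta}\,\Lambda .
\]
If $\theta<1$, $\gamma=\theta/(1-\theta)$ and $(1+\gamma)\beta<1$, it also satisfies
\[
\sum_{i,j}|R_{ij}-r_i^\gamma L_{ij}|\le\frac{(2+\gamma)(8\tau+2\sqrt{\gamma\tau})}{1-(1+\gamma)\beta}\,\Lambda .
\]
\end{corollary}
\begin{proof}
For the second bound, let $E$ be the left side of~\eqref{eq:GY}. Let $X$ be the $\ell^1$ distance, over debtors, between $a$ and the solution of~\eqref{eq:central}. Since $G_\gamma$ is $(1+\gamma)$-Lipschitz, $X\le E+(1+\gamma)\beta X$. The sum to be bounded is at most $E+(1+\gamma)X$, and the bound follows.

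For the first bound,~\eqref{eq:budget} gives $0\le a_i-R_i\le\theta\bar L_i$ and $a_i\le\bar L_i$ when $V_i=0$. As in Step 3, $\sum_{i,j}|R_{ij}-G_0(a_i/\bar L_i)L_{ij}|\le(8\tau+\theta)\Lambda$. Now repeat the previous argument with $G_0$.
\end{proof}

We end with two examples on sharpness.

\begin{example}\label{ex:none}
Let $\theta>0$. A single debtor has cash $m-\frac12$ and owes $1$ to each of $m\ge5$ depositors. Suppose that an equilibrium exists, and drop the debtor's index. The debtor keeps no cash, by Lemma~\ref{lem:foc}. A depositor can secure $\frac12$ by bidding price $1$, so $q\ge\frac12$. Then~\eqref{eq:prorata} and~\eqref{eq:budget} give $U\le8m\tau$.

If depositor $j$ switches to price $1$, the others can absorb at most $U$ more cash, so $j$ receives at least $C_j-U$. Hence $C_j-R_j\le U$, and summing over $j$ gives $\theta(M-R)\le mU$. Therefore
\[
\tfrac12=U+(1-\theta)(M-R)\le8m\tau\bigl(1+m(1-\theta)/\theta\bigr).
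\]
So for every $\theta>0$ there is no equilibrium when $F$ is large or infinite. For $\theta=1$ there is none when $F>16m$, while Theorem~\ref{thm:exist} gives one when $F\le m-1$. Since $\kappa=1/m$, the order $1/F$ in that theorem cannot be improved.
\end{example}

\begin{example}
Let $0<\theta<1$ and $0<\tau<1-\theta$. Take a single debtor with cash $\theta\bar L$ and $\kappa\le1/(F+1)$. The Glasserman--Young recovery rate is $G_\gamma(\theta)=0$. In the equilibrium of Theorem~\ref{thm:exist} we have $q<1$, and~\eqref{eq:gap} gives $q(q+\tau)>\gamma\tau$. The recovery rate is thus at least $q-\tau>\sqrt{\gamma\tau}-2\tau$. So the square root in~\eqref{eq:GY} is needed.
\end{example}

\subsection{Implications for Financial Stability}

Amini, Bichuch and Feinstein propose equilibrium fees as a heuristic indicator of stress~\cite[Section~5.3]{ABF}. In the setting of Theorem~\ref{thm:EN}(ii) the indicator is exact. The fee on a debtor with competing creditors equals its Eisenberg--Noe loss rate, including all rounds of contagion.

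They also observe that bidding makes the recovery rate endogenous. Theorem~\ref{thm:GY} identifies that rate for dispersed claims and fine grids. Up to the stated error, the creditors of a debtor recover at one common rate. A shortfall of one unit costs them $1/(1-\theta)$ units, until their claims are wiped out. The miners' share thus acts as a bankruptcy cost, although the mechanism involves no court.

This suggests a design. Every $\theta>0$ gives miners a strict reason to execute bids in order of fee, so $\theta$ can be small. If $F\ge4$ and $\kappa\le1/(F+1)$, equilibria exist, and each lies within $2(8/F+\theta)/(1-\beta)$ of the Eisenberg--Noe payments per unit of total debt.

\section{Conclusion}\label{sec:conclusion}

Competition for seniority can replace the authority that enforces pro-rata repayment. With full refunds, continuous fees and no bottleneck, the Eisenberg--Noe payments are the unique pure equilibrium outcome. With partial refunds and dispersed claims, pure equilibria approximately solve the Glasserman--Young equations, and the miners' share sets the bankruptcy cost.

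Three questions remain. First, we have not classified mixed equilibria, and we do not know whether randomness can sustain itself around a cycle of debts under full refunds. Second, our bids are placed after the shock is known. Bids fixed before the shock require a different analysis. Third, when block capacity binds, miners weigh the size of a claim as well as its fee, and bidding may then select a different division rule.

\end{document}
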